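# Min-Hash Signatures Whose Length Does Not Grow with the Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Hashing estimates the similarity of the columns of a 0/1 table from $k$ random permutations of its rows. To get relative error $\delta$ above a similarity threshold $c$ for all pairs of $m$ columns, the classical analysis takes $k=O(\delta^{-2}c^{-1}\log m)$ and allows a small probability of failure. We show that if each row has at most $r$ ones, then $k=O(\delta^{-2}c^{-1}\log(2r/(\delta c)))$ permutations, chosen to suit the table, are accurate for every pair. This number depends on neither dimension of the table. The signatures can be computed with zero probability of error in one pass over the rows, in expected polynomial time, using $\delta^{-2}c^{-1}$ times a polylogarithmic number of words per column. For $\delta,c\le1/4$ and large $r\ge(\delta c)^{-10}$, our bound on $k$ is optimal up to a constant factor. Independent random permutations need the factor $\log m$ even when $r=2$.

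## 1 Introduction

Cohen, Datar, Fujiwara, Gionis, Indyk, Motwani, Ullman and Yang [8] studied how to find similar columns in a large sparse table when the columns of interest may have very few ones. Their main tool is the Min-Hash signature of Cohen [7] and Broder [4]. Theorem 1 of [8] shows that $O(\delta^{-2}c^{-1}\log\epsilon^{-1})$ random permutations classify a given pair correctly with probability $1-\epsilon$. A mining algorithm must handle all pairs, so it needs $\epsilon$ of order $m^{-2}$. The signatures therefore grow with the table, and a similar pair can still be missed.

Later work improved many aspects of this theorem. Signatures can be computed faster [6, 9, 16], stored with fewer bits per entry [15], and generated from less randomness [5, 13]. In these schemes the hash functions are chosen without looking at the table. The known guarantees for all pairs come from a union bound and retain the factor $\log m$. For sketches of that kind there are also storage lower bounds [12, 20].

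In the setting of [8], however, an algorithm sees each row in full, and rows are short. That paper has in mind a million columns and about a hundred ones per row. We show that these two facts allow $\log m$ to be replaced by $\log(r/(\delta c))$, and the failure probability by zero. The signature is still a Min-Hash matrix and the estimator is unchanged, so the candidate-generation procedures of [8] apply as they stand.

The closest error-free methods that we know are of two kinds. A Misra–Gries summary [18] of the columns that co-occur with each column uses $O(r/(\delta c))$ words per column. This is independent of $m$ but linear in $r$, whereas our signature length is logarithmic in $r$. Deterministic merge-and-reduce sampling [2, 14, 17] also works in one pass. Its error is a fraction of the total number of rows, so it gives no information about columns of low support.

We borrow several ideas. The local lemma has replaced union bounds in local metric embeddings [1] and in relative approximations of range spaces [10]. Repeated halving by low-discrepancy colorings is standard [3, 17], as is the method of conditional expectations [21]. Keeping the recent rows of each sampling level follows the wave structure of Gibbons and Tirthapura [11]. Our marking step resembles the bins of one permutation hashing [16].

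## 2 Summary of Results

Let $M$ be a 0/1 matrix with $n\ge2$ rows and $m\ge2$ nonempty columns, with at most $r\le m$ ones in each row. Let $C_i$ be the set of rows having a 1 in column $i$. The similarity of two columns is
$$S_{ij}=\frac{|C_i\cap C_j|}{|C_i\cup C_j|}.$$
Given $k$ permutations of the rows, the *Min-Hash matrix* $\widehat M$ records the first row of each $C_i$ under each permutation. Let $\widehat S_{ij}$ be the fraction of permutations under which columns $i$ and $j$ have the same first row. For $0<\delta,c\le1$, call $\widehat M$ *accurate* if
$$|\widehat S_{ij}-S_{ij}|\le\delta\max\{S_{ij},c\}\qquad\text{for all } i,j. \tag{1}$$
This gives both conclusions of [8, Theorem 1] for all pairs and all thresholds $s^*\ge c$ at once. If $S_{ij}\ge s^*$ then $\widehat S_{ij}\ge(1-\delta)s^*$, and if $S_{ij}\le c$ then $\widehat S_{ij}\le(1+\delta)c$.

In Section 3 we construct an accurate matrix with
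$$k=O\bigl(\delta^{-2}c^{-1}\log\min\{m,\,2r/(\delta c)\}\bigr).$$
Up to a constant factor, this is never more than the classical bound. The local lemma cannot be applied directly to random permutations, because a long column may meet arbitrarily many others. We therefore proceed in three phases.

1. A pass over the table gives each row a *level*, and each column keeps its rows of highest level.
2. A halving procedure shrinks the kept sets to a size independent of $m$ and $n$.
3. The local lemma selects permutations under which each column's first row is one that it kept.

In Section 4 we prove lower bounds on $k$. We also compress the signatures so that the coefficient of $\log m$ in their bit length is $O(\delta^{-1}c^{-1})$, and show that this coefficient is optimal for large $m$.

The improvement has costs. The permutations are tailored to the table and promise nothing for columns added later. The working memory exceeds that of [8] by logarithmic factors, and the total running time is polynomial rather than nearly linear. We have not optimized constants, and we report no experiments.

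## 3 Min-Hashing with Balanced Levels

Put $W=mn/(\delta c)$. A word has $O(\log W)$ bits, and "polynomial" means polynomial in $W$. The algorithms are given $m,n,r,\delta$ and $c$.

**Theorem 1** *Every table with at most $r$ ones per row has an accurate Min-Hash matrix with*
$$k=O\bigl(\delta^{-2}c^{-1}\log\min\{m,\,2r/(\delta c)\}\bigr).$$
*It can be computed by one pass over the rows, in any order, followed by a computation in memory, in either of two ways.*

*a) With zero probability of error, using $O(\delta^{-2}c^{-1}\log^3W)$ words per column and expected polynomial time. The pass is deterministic.*

*b) With failure probability at most $\epsilon\in[2^{-n},1/2]$, using $O(\delta^{-2}c^{-1}\log(W/\epsilon)\log(2r/(\delta c)))$ words per column and expected polynomial time. The pass takes expected time linear in $n$ plus the number of ones.*

We use the following Chernoff bound. If $X$ is a sum of independent 0/1 variables, $E[X]\le\mu$ and $0<\gamma\le1$, then each of the events $X-E[X]>\gamma\mu$ and $E[X]-X>\gamma\mu$ has probability at most $e^{-\gamma^2\mu/3}$.

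Fix a sufficiently large absolute constant $C$, and set
$$w=Cr/(\delta c),\qquad A=\lceil15\ln w\rceil,\qquad \eta_0=\delta/2000.$$
When a pair $i,j$ is understood, we write $I=C_i\cap C_j$, $U=C_i\cup C_j$, $S=S_{ij}$ and $\bar s=\max\{S,c\}$.

Suppose each row $x$ has an integer level $v(x)\ge0$. For a set $X$ of rows, let $N_\ell(X)$ count those of level at least $\ell$. Given a power of two $K$, let $\ell_i$ be the least $\ell\ge0$ with $|C_i|\le4AK2^\ell$. The *kept set* of column $i$ is
$$R_i=\{x\in C_i: v(x)\ge\ell_i\}.$$
For a pair, put $\ell^*=\max\{\ell_i,\ell_j\}$.

**Definition 1** *The levels are $(K,\eta)$-balanced if, for all $i\le j$ and all $\ell\ge\ell^*$,*
$$\bigl|N_\ell(I)-2^{-\ell}|I|\bigr|\le\eta2^{-\ell}|I|+\eta c\,(2^{-\ell}|U|+K). \tag{2}$$

Levels define a random permutation as follows. Give each row an independent uniform *key* in $[0,1]$, and call the row *marked* if its key is at most $1/K$. The marked rows come first, by decreasing level, with ties broken by increasing key. The unmarked rows follow, by increasing key.

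Let $P_{ij}$ be the probability that columns $i$ and $j$ have the same first row under this permutation. Also let $\widetilde S_{ij}=N_{\ell^*}(I)/N_{\ell^*}(U)$. This ratio can be computed from the kept sets and their levels.

**Lemma 1** *Suppose the levels are $(K,\eta)$-balanced with $\eta\le1/12$. Then $|R_i|\le5AK$, and $|R_i|\ge AK$ whenever $\ell_i>0$. Moreover,*
$$|\widetilde S_{ij}-S|\le24\eta\bar s,\qquad |P_{ij}-S|\le24\eta\bar s+e^{-A}.$$

**Proof:** The size bounds follow from (2) with $i=j$, since $2^{-\ell_i}|C_i|$ is at most $4AK$ and exceeds $2AK$ when $\ell_i>0$.

Fix $\ell\ge\ell^*$ and put $y=2^{-\ell}|U|$. Applying (2) to $C_i$, $C_j$ and $I$, inclusion–exclusion gives $|N_\ell(U)-y|\le6\eta y+3\eta K$. In particular $y\le2N_\ell(U)+K$. Also, (2) gives $|N_\ell(I)-Sy|\le\eta\bar s(2y+K)$. Hence
$$|N_\ell(I)-SN_\ell(U)|\le\eta\bar s(8y+4K)\le\eta\bar s\,(16N_\ell(U)+8K). \tag{3}$$
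Let $u=N_{\ell^*}(U)$. If $\ell^*=0$ then $\widetilde S_{ij}=S$. Otherwise $u\ge AK\ge K$, and dividing (3) by $u$ gives the bound on $\widetilde S_{ij}$.

List these $u$ rows as $x_1,\dots,x_u$ by decreasing level, breaking ties uniformly at random and independently of the marks. This induces the correct distribution on the order of the marked rows. Define
$$G_t=\sum_{h\le t}\bigl(\Pr[x_h\in I]-S\bigr)\quad(0\le t\le u),\qquad G_t=G_u\quad(t>u).$$
At $t=N_\ell(U)$ with $\ell\ge\ell^*$ we have $G_t=N_\ell(I)-SN_\ell(U)$. These points include $0$ and $u$, and $G_t$ is linear between consecutive ones. So (3) implies $|G_t|\le\eta\bar s(16t+8K)$ for every $t$.

The two columns have the same first row exactly when the first row of $U$ lies in $I$. Let $p=1/K$, and let $P_0$ be the probability of this event given that none of $x_1,\dots,x_u$ is marked. Conditioning on the first marked $x_t$ and summing by parts, we get
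$$P_{ij}-S=\sum_{t\ge1}p^2(1-p)^{t-1}G_t+(1-p)^u(P_0-S).$$
Both $\sum_t p^2(1-p)^{t-1}t$ and $\sum_t p^2(1-p)^{t-1}K$ equal 1, so the sum is at most $24\eta\bar s$ in absolute value. If $\ell^*=0$ then $P_0=S$. Otherwise $(1-p)^u\le e^{-A}$. ∎

### 3.1 Computing the Levels in One Pass

Let $L=\lceil\log_2n\rceil$. The *geometric distribution* on $\{0,\dots,L\}$ is the one with $\Pr[v\ge\ell]=2^{-\ell}$. In this subsection $\eta_0cK\ge1$, so (2) holds automatically for $\ell>L$.

The threshold $\ell_i$ never decreases during the pass. We can therefore maintain $|C_i|$ and $R_i$ by appending rows, and discarding those of low level whenever $\ell_i$ increases. If the levels are balanced on every prefix of the table, this takes $O(AK)$ words per column and amortized constant time for each 1 in the table.

For part (b) of Theorem 1, we draw the levels independently from the geometric distribution. The Chernoff bound with $\mu=2^{-\ell}|I|+cK$ shows that (2), with $\eta=\eta_0$, fails with probability at most $2e^{-\eta_0^2cK/3}$. Take a union bound over pairs, levels and prefixes. Then for some $K=O(\delta^{-2}c^{-1}\log(W/\epsilon))$, all prefixes are $(K,\eta_0)$-balanced with probability at least $1-\epsilon/2$.

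For part (a) we must choose the levels deterministically, and we cannot afford a counter for each pair. We use a potential function in which every term that can still change depends only on a few recent rows.

**Lemma 2** *For some $K=O(\delta^{-2}c^{-1}\log^2W)$, a deterministic polynomial-time algorithm assigns each row a level on arrival so that every prefix is $(K,\eta_0)$-balanced. It uses $O(KL)$ words per column.*

**Proof:** Put $\lambda=\eta_0/(2L)$ and $\Lambda=C\ln W$. Let $K$ be the least power of two that is at least $8L\Lambda/(\eta_0^2c)$.

For $x\in C_i$, let the *rank* $t_i(x)$ be the number of earlier rows in $C_i$. For $0\le q<L$, let $\sigma_q(x)$ be $+1$, $-1$ or $0$ according as $v(x)>q$, $v(x)=q$ or $v(x)<q$.

*The potential.* The potential $\Phi$ is a sum of two kinds of terms, each a product over the rows seen so far. There is a *pair term* for every $i\le j$, $1\le\ell\le L$, $\theta\in\{\lambda,-\lambda\}$ and integer $0\le\tau<2n+K2^L$. Writing $a(x)=t_i(x)+t_j(x)$, it is
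$$Y_{ij\ell\theta\tau}=\prod_{x\in I}\ \prod_{\substack{0\le q<\ell\\ a(x)\le\tau<a(x)+K2^q}}\bigl(1+\theta\sigma_q(x)\bigr).$$
There is a *load term* for every $i$, $0\le q\le L$ and integer $0\le b<n$. It is
$$F_{iqb}=\prod_{\substack{x\in C_i\\ b\le t_i(x)<b+K2^q}}\frac{1+\mathbf 1[v(x)\ge q]}{1+2^{-q}}.$$
Let $Q$ be the number of terms, so that $\Phi=Q$ initially. Since $Q\le\Lambda W^{O(1)}$ and $C$ is large, $2Q\le e^\Lambda$.

Suppose the level of a new row $x$ were geometric. Then $\sigma_q(x)$ would have mean zero given $\sigma_0(x),\dots,\sigma_{q-1}(x)$, and the factor contributed by $x$ to any term would have mean 1. Hence some level does not increase $\Phi$.

For each of the $L+1$ levels, the algorithm sums the terms in whose product $x$ appears, to relative error $1/(8n)$. It picks the level with the smallest computed sum. These are sums and products of polynomially many positive numbers, so floating-point numbers of $O(\log W)$ bits suffice. Each row multiplies $\Phi$ by at most $1+3/(8n)$. Thus $\Phi\le2Q$ throughout, and **every term is always at most $e^\Lambda$**.

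*Memory.* Column $i$ stores a row $y$, with its rank and level, as long as the current size of $C_i$ is less than $t_i(y)+K2^{v(y)}$.

Suppose the new row $x$ appears in a pair term with index $\tau$, and an earlier row $y$ contributes to that term a factor other than 1. Then
$$a(x)\le\tau<a(y)+K2^{v(y)}.$$
Both $t_i(x)-t_i(y)$ and $t_j(x)-t_j(y)$ are nonnegative, so both are less than $K2^{v(y)}$. Hence both columns still store $y$. Similarly, a load term in which $x$ appears is determined by $t_i(x)-b$ and the stored rows. So the required terms can be recomputed one at a time, and no term is ever stored.

If $h$ rows in the window of $F_{iqb}$ have level at least $q$, then $2^he^{-K}\le F_{iqb}\le e^\Lambda$, which gives $h\le2K$. The stored rows of level exactly $q$ lie in one such window. Each column therefore stores at most $2K(L+1)$ rows.

*Balance.* Fix a prefix, a pair, and $1\le\ell\le L$. Put $Z_q=2^qN_q(I)$ and $T_\ell=|C_i|+|C_j|+K2^\ell$. We sum the inequality $\ln Y_{ij\ell\theta\tau}\le\Lambda$ over $0\le\tau<T_\ell$. Each factor $1+\theta\sigma_q(x)$ with $q<\ell$ occurs exactly $K2^q$ times. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and
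$$\sum_{x\in I}\sigma_q(x)=2N_{q+1}(I)-N_q(I),\qquad\sum_{x\in I}\sigma_q(x)^2=N_q(I).$$
The linear part telescopes, leaving
$$\theta(Z_\ell-Z_0)-\lambda^2\sum_{q<\ell}Z_q\le\frac{\Lambda T_\ell}{K}.$$
This holds for both signs of $\theta$ and for every $\ell$, and $T_\ell$ increases with $\ell$. So $E_\ell=\max_{q\le\ell}|Z_q-Z_0|$ satisfies
$$E_\ell\le\lambda L(Z_0+E_\ell)+\frac{\Lambda T_\ell}{\lambda K}.$$
Since $\lambda L=\eta_0/2\le1/2$, we conclude that
$$E_\ell\le\eta_0Z_0+\frac{4L\Lambda T_\ell}{\eta_0K}\le\eta_0|I|+\eta_0c\,(|U|+K2^\ell).$$
Dividing by $2^\ell$ gives (2). The case $\ell=0$ is trivial. ∎

### 3.2 Thinning the Kept Sets

After the pass, $K$ still depends on $m$ and $n$. We remove this dependence using the Beck–Fiala argument [3]. We include its proof, adapted so that the linear algebra fits in linear memory.

**Lemma 3** *Consider polynomially many subsets of a set of $\nu\le n$ elements, with membership testable from memory. Suppose each element lies in at most $\Delta$ subsets, where $\Delta\ge1$ is polynomially bounded. In deterministic polynomial time and $O(\nu)$ extra words, we can give the elements signs $\pm1$ so that every subset has sum at most $4\Delta+1$ in absolute value.*

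**Proof:** Start with the zero vector in $[-1,1]^\nu$. Call a coordinate *free* until it reaches $\pm1$, and call a subset *active* if it has more than $2\Delta$ free coordinates. If $f$ coordinates are free, fewer than $f/2$ subsets are active. Let $H$ be the incidence matrix of the active subsets on the free coordinates. Its kernel has dimension greater than $f/2$, so some coordinate vector $e$ has a projection of norm at least $1/\sqrt2$ on the kernel.

We have $\|H\|^2\le\Delta\nu$. For $T=64\Delta\nu^4$, the vector
$$d=\bigl(\mathrm{Id}-H^{\mathsf T}H/(\Delta\nu)\bigr)^Te$$
has the same projection on the kernel as $e$. It also satisfies $\|Hd\|^2\le\Delta\nu/T$, because $z(1-z)^{2T}\le1/T$ on $[0,1]$. Multiplication by $H^{\mathsf T}H$ can be done one subset at a time.

Try coordinate vectors until $\|d\|\ge1/2$. Then move along $d$ until another coordinate reaches $\pm1$. The multiple of $d$ used is at most $4\sqrt\nu$, so each active sum changes by at most $1/(2\nu)$.

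There are at most $\nu$ such moves. With $O(\log W)$-bit arithmetic, each sum therefore changes by at most 1 while its subset is active. Afterwards it changes by at most $4\Delta$. ∎

**Lemma 4** *Given the column sizes and kept sets for $(K,\eta_0)$-balanced levels, we can compute those for some $(K',4\eta_0)$-balanced levels with $K'\le\min\{K,2w^3\}$. This takes deterministic polynomial time and $O(mAK)$ words.*

**Proof:** If $K\le2w^3$ there is nothing to do. Otherwise let $K'$ be the least power of two that is at least $w^3$, and write $K=2^gK'$. Put $J=\lceil\log_2(8A/(\eta_0c))\rceil=O(\log w)$. Consider the sets
$$X_{ij\ell}=\{x\in I:v(x)\ge\ell\}\subseteq R_i\cap R_j\qquad(i\le j,\ \ \ell^*\le\ell\le\ell^*+J).$$
Each row lies in at most $\Delta=r^2(J+1)$ of them. Since $C$ is large, $4\Delta+1\le\eta_0cK'$.

Apply Lemma 3 to the kept rows and discard those with sign $-1$. Do this $g$ times in all, each time on the survivors. Each round halves every set up to an error of $(4\Delta+1)/2$, and also halves the earlier errors. So after $q$ rounds the number of survivors in any of the sets $X$ is within $\eta_0cK'$ of $2^{-q}|X|$.

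Let $u(x)$ be the number of rounds that $x$ survives, with $u(x)=0$ for rows that no column kept. Define new levels by
$$v'(x)=\begin{cases}u(x)&\text{if }u(x)<g,\\ g+v(x)&\text{if }u(x)=g.\end{cases}$$
Primes will denote quantities defined from $v'$ and $K'$. If $\ell_i=0$ then $R_i=C_i$, and otherwise $\ell_i'=g+\ell_i$. In both cases $R_i'\subseteq R_i$, so the new kept sets can be computed.

Fix a pair and a level $h\ge\max\{\ell_i',\ell_j'\}$. There are three cases.

* Suppose $h\le g$. Then $\ell^*=0$ and $X_{ij0}=I$. So $N_h'(I)$ is within $\eta_0cK'$ of $2^{-h}|I|$.
* Suppose $h=g+\ell$ with $0\le\ell\le\ell^*+J$. Then $\ell\ge\ell^*$, and $N_h'(I)$ is within $\eta_0cK'$ of $2^{-g}N_\ell(I)$. By (2),
$$\bigl|N_h'(I)-2^{-h}|I|\bigr|\le\eta_02^{-h}|I|+\eta_0c\,(2^{-h}|U|+2K').$$
* Suppose $h>h_0=g+\ell^*+J$. We have $2^{-h_0}|U|\le8AK'2^{-J}\le\eta_0cK'$, so the previous case gives $N'_{h_0}(I)\le4\eta_0cK'$. By monotonicity, both $N_h'(I)$ and $2^{-h}|I|$ lie in $[0,4\eta_0cK']$.

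In each case (2) holds with parameters $(K',4\eta_0)$. ∎

### 3.3 Choosing the Permutations

We use the following form of the theorem of Moser and Tardos [19]. Suppose finitely many events are determined by independent variables. Suppose each event shares variables with at most $D\ge2$ events, itself included, and has probability at most $1/(eD)$. Repeatedly resample the variables of an event that currently holds. Then the process reaches an assignment in which no event holds, and it resamples each event at most $1/(D-1)$ times in expectation.

**Proof of Theorem 1:** Run the pass of Section 3.1, apply Lemma 4, and drop the primes. The levels are now $(K,\delta/500)$-balanced with $K\le2w^3$. Lemma 1 gives $|R_i|\le w^4$ and
$$|\widetilde S_{ij}-S|\le\delta\bar s/20,\qquad|P_{ij}-S|\le\delta\bar s/10. \tag{4}$$
Set
$$D=\min\{m^2,w^{10}\},\qquad k=\lceil48\,\delta^{-2}c^{-1}\ln(6D)\rceil\le w^3.$$
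Draw $k$ independent permutations from the distribution defined before Lemma 1. The variable belonging to a row is its vector of $k$ keys.

Put $p_i=\min\{1,\max\{1/K,A/|C_i|\}\}$. Say that a permutation *hits* column $i$ if some row of $R_i$ has key at most $p_i$. In that case, the first row of the whole column $C_i$ is one of these rows. Indeed, if $p_i=1/K$, a marked row of $R_i$ precedes every row of $C_i\setminus R_i$ and every unmarked row. If $p_i>1/K$, then $R_i=C_i$, and the first row either is marked or has the least key.

*The events.* We use two kinds of bad events.

* For each $i$, let $\mathcal E_i$ be the event that some permutation fails to hit column $i$.
* For each $i<j$ with $R_i\cap R_j\ne\emptyset$, let $\mathcal E_{ij}$ be the event that neither $\mathcal E_i$ nor $\mathcal E_j$ holds and
$$|\widehat S_{ij}-\widetilde S_{ij}|>(\delta/2)\max\{\widetilde S_{ij},c\}.$$

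These events depend only on the variables of $R_i$ and of $R_i\cup R_j$, respectively. They can be tested in memory.

There are at most $m^2$ events. A column is involved in at most $rw^4$ of them. Each event depends on at most $2w^4$ rows, and each row is kept by at most $r$ columns. So an event shares variables with at most $\min\{m^2,2r^2w^8\}\le D$ events.

By Lemma 1, either $p_i=1$ or $p_i|R_i|\ge A$. Hence $\Pr[\mathcal E_i]\le ke^{-A}\le w^{-12}\le1/(3D)$.

By (4), the event $\mathcal E_{ij}$ implies $|\widehat S_{ij}-P_{ij}|>0.3\,\delta\bar s$. The count $k\widehat S_{ij}$ is binomial with mean $kP_{ij}\le1.1k\bar s$. The Chernoff bound with $\mu=1.1k\bar s$ and $\gamma=\delta/4$ gives
$$\Pr[\mathcal E_{ij}]\le2e^{-\delta^2ck/48}\le1/(3D).$$
The resampling process therefore finds keys for which no bad event holds.

*Accuracy.* For these keys, every column is hit by every permutation, so we know the true Min-Hash matrix of $M$. If $R_i\cap R_j=\emptyset$, then $\widehat S_{ij}=\widetilde S_{ij}=0$. So for every pair, (4) gives
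$$|\widehat S_{ij}-S|\le\frac\delta2\max\{\widetilde S_{ij},c\}+\frac{\delta\bar s}{20}\le\delta\bar s.$$

*Resources.* We store a key of row $x$ only if it is at most $p_i$ for some $i$ with $x\in R_i$. The other keys affect neither the events nor the output. Keys of $O(\log W)$ bits suffice: ties then have probability far below $\delta c$, which the slack in (4) absorbs.

Since $p_i|R_i|\le5A$, the initial sample stores $O(mkA)$ keys in expectation. If $D=m^2$, we expect at most two resamplings, each storing $O(mkA)$ new keys in expectation. Otherwise we expect at most $2mrw^4/w^{10}$ resamplings, each producing at most $2w^4k$ keys. In both cases the expected number of keys ever stored is $O(mkA)$.

Restart whenever the number of keys stored or the number of resamplings exceeds four times its expected bound. Each attempt then succeeds with probability at least $1/2$, and uses $O(mkA)$ words and polynomial time.

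For part (a), let $K$ again denote the parameter of Lemma 2. The memory per column is $O(KL+KA+kA)=O(\delta^{-2}c^{-1}\log^3W)$, and the output is always accurate.

For part (b), the memory per column is $O((K+k)A)$, where $K$ is the parameter of the random pass. We abort if a size bound of Lemma 1 is violated, or after $\lceil\log_2(2/\epsilon)\rceil$ failed attempts. The total failure probability is at most $\epsilon$. ∎

## 4 The Length of Signatures

We first count bits rather than permutations, by applying the fingerprinting idea of Li and König [15] to our matrix.

**Proposition 1** *Let $k$ be as in Theorem 1. An accurate matrix with $k$ permutations can be compressed to*
$$O\bigl(k\log(2/(\delta c))+\delta^{-1}c^{-1}\log m\bigr)$$
*bits per column, so that the fraction of equal entries satisfies (1) with $2\delta$ in place of $\delta$. The compression has zero error and takes expected polynomial time.*

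**Proof:** For each permutation, give every row that occurs as a Min-Hash value an independent random name of
$$b=\left\lceil\log_2\frac{e}{\delta c}+\frac{2\log_2m}{\delta ck}\right\rceil$$
bits. For a fixed pair of columns, unequal entries receive equal names independently, each with probability $2^{-b}$. The probability of at least $\delta ck$ such coincidences is at most $(e2^{-b}/(\delta c))^{\delta ck}\le m^{-2}$. So with probability at least $1/2$ no pair has that many. Check this in memory and repeat if necessary. ∎

For comparison, fingerprinting the matrix of [8] leaves $\Omega(\delta^{-2}c^{-1}\log m)$ entries per column. The next theorem shows that this is unavoidable for independent random permutations. It also shows that our bound on $k$ and our coefficient of $\log m$ are optimal in the stated ranges.

**Theorem 2** *There is an absolute constant $r_0$ with the following property. Let $\delta,c\le1/4$ and $m\ge r\ge\max\{r_0,(\delta c)^{-10}\}$.*

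*a) Some table with $m$ columns and at most $r$ ones per row has no accurate Min-Hash matrix with $k\le\frac1{32}\delta^{-2}c^{-1}\ln r$.*

*b) For some table with $m$ columns and at most two ones per row, any $k\le\frac1{32}\delta^{-2}c^{-1}\ln m$ independent uniform permutations give an accurate matrix with probability at most $\exp(-m^{0.3}/3)$.*

*c) Consider any summary from which estimates satisfying (1) can be recovered, for all tables with $m$ columns and at most two ones per row. In the worst case it has $\Omega(\delta^{-1}c^{-1}\log m)$ bits per column.*

**Proof:** Let $V$ be a fixed convex combination of at most $k$ independent 0/1 variables, each of mean $p\in[(1-\delta)c,c]$. We claim that
$$\Pr[V>(1+\delta)c]\ge\delta^2c^2e^{-16\delta^2ck}. \tag{5}$$
If the variables had mean $q=(1+2\delta)c$ instead, the event would have probability at least $\delta c$, because then $E[V]=q$ and $V\le1$. The likelihood ratio of that distribution to the original one has second moment at most
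$$\left(1+\frac{(q-p)^2}{p(1-p)}\right)^k\le e^{16\delta^2ck}.$$
The Cauchy–Schwarz inequality gives (5).

(a) Take $n_0=\lceil3\delta^{-2}c^{-1}\ln(4r)\rceil$ rows, and let $C_1$ contain all of them. For $2\le j\le r$, put each of these rows in $C_j$ independently with probability $(1-\delta)c$. Give each remaining column one new row of its own. By the Chernoff bound, with probability at least $1/2$ we have $0<|C_j|\le cn_0$, and hence $S_{1j}\le c$, for all $2\le j\le r$.

The estimates $\widehat S_{1j}$ depend on the permutations only through the sequence of first rows of $C_1$. Fix such a sequence of length $k\le k_0=\frac1{32}\delta^{-2}c^{-1}\ln r$. The estimates for $2\le j\le r$ are independent, and by (5) each exceeds $(1+\delta)c$ with probability at least $r^{-0.7}$. The probability that none does is at most $\exp(-r^{0.3}/2)$.

There are at most $2n_0^{k_0}=\exp(O(r^{0.2}\ln^2r))$ sequences. For large $r$, some table therefore has all these $S_{1j}\le c$ and defeats every sequence.

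(b) Take $\lfloor m/2\rfloor$ pairs of columns on disjoint sets of rows, each pair having similarity in $[(1-\delta)c,c]$. Give a leftover column a row of its own. The estimates for these pairs are independent. By (5), each violates (1) with probability at least $m^{-0.7}$.

(c) Put $d=\lfloor1/(4\delta c)\rfloor$ and $f=\lfloor m/(2d)\rfloor$. Form $d$ left groups and $d$ right groups of $f$ columns each. Choose a perfect matching between every left group and every right group, and create one row for each matching edge. Give leftover columns rows of their own.

Adjacent columns have similarity $1/(2d-1)>2\delta c$, so their estimates exceed $\delta c$. All other pairs have similarity zero, so their estimates are at most $\delta c$. The summary thus determines which of the $(f!)^{d^2}$ graphs was chosen. Since $d\le m^{0.1}$, this takes $\Omega(md\log m)$ bits. ∎

In the range of Theorem 2 we have $\log(2r/(\delta c))=O(\log r)$. So in that range, the number of permutations that is necessary and sufficient in the worst case is $\Theta(\delta^{-2}c^{-1}\log r)$.

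## 5 Extensions and Further Work

A few long rows do no harm. Suppose only that, for every column, the rows containing it have at most $\bar r$ ones on average. Put $\gamma=\delta c/8$. Ignore all rows with more than $\bar r/\gamma$ ones, and place them last in every permutation. By Markov's inequality, each column loses at most a $\gamma$ fraction of its rows, so each similarity changes by at most $2\gamma$. Applying Theorem 1 with $\delta/2$ to the remaining rows gives total error at most $\delta\bar s/2+3\gamma\le\delta\bar s$. Thus the theorem holds with $\bar r$ in place of $r$.

A bound on the average over the whole table, as assumed in [8], is not enough. The table in Theorem 2(a) can be padded with one further column that has arbitrarily many rows to itself.

Three questions remain open. We do not know the optimal $k$ when $r$ is small compared with $1/(\delta c)$. We do not know whether zero error is possible in one pass with only $O(k)$ words of working memory per column. Finally, we do not know whether signatures of this length can be found in nearly linear time.
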